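\documentclass{llncs}
\usepackage{amsmath,amssymb,cite}

\title{Counting the Least-cores and Nucleoli of\\ Threshold Cardinality Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
In a threshold cardinality matching game (TCMG), the players are the vertices of a graph, and a coalition wins if it spans a matching of size $T$. Fang, Li, Sun, Zhang and Zhang proved that on bipartite graphs and on graphs with a perfect matching, all thresholds $T$ below the matching number $\nu$ give the same least-core and the same nucleolus. We determine how far this extends. We first show that on every graph both solutions are the same for all $T\le 2\nu/3$, and that this range is best possible for every $\nu\ge2$. Our main result is that the largest number of different nucleoli, or of different least-cores, that a graph with at most $n$ vertices can have as $T$ varies is
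\[
(c+o(1))\,n^{2/3},\qquad
c=\Big(\frac{27}{4\pi^2}\sum_{k\ge1}\frac{k}{(2k+1)(2k^2+3k+2)}\Big)^{1/3}\approx0.4596 .
\]
The lower bound is attained by cactus graphs, with least-cores that are pairwise disjoint.
\end{abstract}

\section{Introduction}

A cooperative game records what each group of agents can earn alone, and a solution concept prescribes how the earnings of all the agents are shared. The \emph{least-core} consists of the divisions that treat the worst-off coalition as well as possible \cite{MPS}. The \emph{nucleolus} selects one of them by attending to the other coalitions in turn \cite{Schmeidler}. When a coalition is rewarded for reaching a target, one would like to know how much these solutions depend on where the target is set.

Both solutions are well understood for matching games, in which a set of vertices earns the value of its best matching. Kern and Paulusma \cite{KP} computed the nucleolus of the unweighted game from a compact description of its least-core. K\"onemann, Pashkovich and Toth \cite{KPT} gave a polynomial time algorithm for arbitrary weights. Further results are surveyed in \cite{Survey}.

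Aziz, Brandt and Harrenstein \cite{ABH} studied threshold versions of such games. The unweighted case, the \emph{threshold cardinality matching game} (TCMG), was taken up by Fang, Li, Sun, Zhang and Zhang \cite{Fang}. They found that on bipartite graphs and on graphs with a perfect matching, the threshold $T$ has no effect on either solution as long as the core is empty. A game with exponentially many minimal winning coalitions can then be replaced by the game with $T=1$, whose minimal winning coalitions are the edges. They conjectured that their method extends to general graphs. For general graphs we know of no published upper bound on the number of different solutions better than the number of thresholds, and of no examples in which this number grows.

In this paper we find the limits of threshold independence. Let $\nu$ and $\nu_f$ be the matching number and the fractional matching number. Firstly, we show that on every graph the least-core and the nucleolus agree with those for $T=1$ whenever $T\le2\nu/3$. For each $\nu\ge2$ there is a graph on which both differ at every larger threshold. If $\nu_f=\nu$, which holds in both cases of \cite{Fang}, the agreement extends to all $T<\nu$. On every other graph it fails after enough isolated edges are added.

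Secondly, and mainly, we count the solutions. We construct connected graphs with at most $n$ vertices, whose cycles are pairwise vertex-disjoint, and which have $(c-o(1))n^{2/3}$ pairwise disjoint least-cores. Here $c\approx0.4596$ is the constant in the abstract. So no bounded number of thresholds can play the role that $T=1$ plays in \cite{Fang}. We also prove that no graph with at most $n$ vertices has more than $(c+o(1))n^{2/3}$ different least-cores or nucleoli. These statements concern the solutions themselves, and they do not rule out a polynomial time algorithm for the nucleolus.

Several tools come from earlier work. We build random matchings from a flow on the Gallai-Edmonds decomposition, as Roth, S\"onmez and \"Unver \cite{RSU} did for egalitarian kidney exchange. The resulting min-max formula is closely related to the matchable set polytope of Balas and Pulleyblank \cite{BP}, and its nested optimizers are an instance of the principal partition \cite{Fujishige}. Matchings that are tight on the whole least-core are central in \cite{KPT}. The exponent $2/3$ arises as in Jarn\'{\i}k's theorem on convex lattice polygons \cite{Jarnik}. Three further steps lead to our count. We prove that the nucleolus is constant between consecutive breakpoints of the least-core value. We find how many vertices are needed to create a given breakpoint. Finally, we prove that only $o(n^{2/3})$ breakpoints can be integers.

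Section~\ref{sec:pre} fixes the definitions. Sections~\ref{sec:lc} and~\ref{sec:nuc} divide the thresholds into phases on which the least-core and the nucleolus are constant. Section~\ref{sec:small} treats the range in which the solutions agree with those for $T=1$. The upper bound on the number of solutions is in Section~\ref{sec:upper}, and the construction attaining it is in Section~\ref{sec:lower}.

\section{Preliminary and Definition}\label{sec:pre}

\subsection{Cooperative Game Theory}

We consider games $\Gamma=(V,v)$ with $v:2^V\to\{0,1\}$, where $v(V)=1$ and $v(S)=0$ for $|S|\le1$. A coalition $S$ is \emph{winning} if $v(S)=1$ and \emph{losing} otherwise. Write $x(S)=\sum_{i\in S}x_i$. An \emph{imputation} is a vector $x\ge0$ with $x(V)=1$, and the \emph{excess} of $S$ at $x$ is $e(x,S)=x(S)-v(S)$.

The \emph{least-core} $\mathcal{LC}(\Gamma)$ is the set of imputations that maximize $\min_{S\subseteq V}e(x,S)$, and the maximum is the \emph{least-core value}. As in \cite{Fang}, this value is at most $0$, and when it equals $0$ the least-core is the \emph{core}. The \emph{nucleolus} $\eta(\Gamma)$ is the unique imputation whose list of excesses, sorted in nondecreasing order, is lexicographically largest \cite{Schmeidler}. It belongs to $\mathcal{LC}(\Gamma)$, and by uniqueness it is invariant under the symmetries of the game.

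For two different imputations, put
\[
\rho(x,x')=\min\{e(x,S): x(S)\ne x'(S)\}.
\]
We use the following standard property of the nucleolus (compare \cite{OR}).

\begin{lemma}\label{lem:rho}
If $\eta=\eta(\Gamma)$ and $x\neq\eta$ is an imputation, then $\rho(\eta,x)>\rho(x,\eta)$.
\end{lemma}
\begin{proof}
Suppose $\rho(\eta,x)\le\rho(x,\eta)$, and move from $\eta$ to $(\eta+x)/2$. Coalitions with $x(S)=\eta(S)$ keep their excess. Every other coalition now has excess greater than $\rho(\eta,x)$, whereas one of them had exactly this excess before. So the sorted list has increased, a contradiction.\qed
\end{proof}

\subsection{Threshold Matching Games}

Let $G=(V,E)$ be a simple graph with $n$ vertices and matching number $\nu\ge1$. A \emph{fractional matching} gives nonnegative weights to the edges, with total at most $1$ at each vertex. Its largest possible total weight is $\nu_f$. For an integer $1\le T\le\nu$, the TCMG $\Gamma^T$ has player set $V$, and $S$ wins if $G[S]$ has a matching with $T$ edges.

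For a matching $M$, let $V(M)$ be the set of covered vertices and let $x(M)=x(V(M))$. Put
\[
h_k(x)=\min\{x(M):|M|=k\},\qquad 0\le k\le\nu .
\]
Winning coalitions have excess at most $0$ and losing ones at least $0$. Hence the smallest excess at $x$ is $h_T(x)-1$, and $\mathcal{LC}(\Gamma^T)$ is the set of imputations that maximize $h_T$.

The next lemma is the classical way of balancing an edge colouring \cite{FF}.

\begin{lemma}\label{lem:exchange}
Two matchings of sizes $k<k'$ can be replaced by two matchings of sizes $k+1$ and $k'-1$ with the same multiset of edges. A list of matchings whose average size is an integer $T$ can be replaced by equally many matchings of size $T$ with the same multiset of edges.
\end{lemma}
\begin{proof}
Some path in the symmetric difference has one more edge from the larger matching. Exchange the edges on this path. For the second statement, repeat this step with one matching of size below $T$ and one of size above $T$.\qed
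\end{proof}

In particular $2h_k(x)\le h_{k-1}(x)+h_{k+1}(x)$, so $h_k(x)$ is convex in $k$.

\subsection{Gallai-Edmonds Decomposition}

A graph is \emph{factor-critical} if deleting any one vertex leaves a graph with a perfect matching. Call $A\subseteq V$ \emph{admissible} if every even component of $G\setminus A$ has a perfect matching, every odd component is factor-critical, and the vertices of $A$ can be matched into distinct odd components. By the Gallai-Edmonds theorem every graph has an admissible set \cite{LP}. We fix one and use the following notation.
\begin{itemize}
\item $\mathcal D$ is the set of odd components of $G\setminus A$, and $m(D)=(|D|-1)/2$ for $D\in\mathcal D$.
\item $H$ is the bipartite graph on $A\cup\mathcal D$ in which $a$ is joined to $D$ if $a$ has a neighbour in $D$.
\item For $J\subseteq\mathcal D$, $N(J)$ is the neighbourhood of $J$ in $H$, and
\[
m(J)=\sum_{D\in J}m(D),\qquad f(J)=|J|-|N(J)| .
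\]
\item An \emph{assignment} is a fractional matching $u$ of $H$ with total weight exactly $1$ at each vertex of $A$. Its total weight at $D$ is $u(D)\le 1$.
\end{itemize}
The function $f$ is supermodular. We write $z^+=\max\{z,0\}$.

\section{Least-core of TCMG}\label{sec:lc}

\subsection{Matching Intercept Games}

Fang et al.\ \cite{Fang} interpret the least-core through a zero-sum game, in which one player chooses a matching and the other tries to name a covered vertex. We take the side of the first player, for all thresholds at once. For $0\le\delta\le1$, a \emph{$\delta$-lottery} is a random matching that covers each vertex with probability at most $\delta$. Let $g(\delta)$ be the largest expected number of covered vertices, and call a $\delta$-lottery \emph{optimal} if it attains $g(\delta)$. Clearly $g(0)=0$ and $g(1)=2\nu$.

For $t\ge0$ define
\[
b_t(D)=1-t\,m(D),\qquad F_t(J)=f(J)-t\,m(J),\qquad \varphi(t)=\max_{J\subseteq\mathcal D}F_t(J).
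\]
The \emph{loss} of an assignment $u$ at $t$ is $\sum_{D\in\mathcal D}(b_t(D)-u(D))^+$. For all $J$ and $u$,
\begin{equation}\label{eq:weak}
F_t(J)\le\sum_{D\in J}\big(b_t(D)-u(D)\big)\le\sum_{D\in\mathcal D}\big(b_t(D)-u(D)\big)^+ .
\end{equation}

\begin{lemma}\label{lem:g}
Let $0<\delta\le1$ and $t=2(1-\delta)/\delta$. Then
\begin{enumerate}
\item some assignment has loss $\varphi(t)$ at $t$;
\item $g(\delta)=\delta(n-\varphi(t))$;
\item for every assignment $u$ of loss $\varphi(t)$, there is an optimal $\delta$-lottery in which all vertices of the components $D$ with $u(D)<b_t(D)$ are covered with probability less than $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Direct the edges of $H$ towards $\mathcal D$, with infinite capacity. Join a source to each vertex of $A$ with capacity $1$, and join each $D$ to a sink with capacity $b_t(D)^+$. The maximum flow has value
\[
\min_J\Big(|N(J)|+\sum_{D\notin J}b_t(D)^+\Big)=\sum_{D}b_t(D)^+-\varphi(t),
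\]
because components with $b_t(D)<0$ can be dropped from $J$. Now raise the capacities at the sink to $1$, and augment along simple paths to a maximum flow. No flow into the sink decreases, and by admissibility the final value is $|A|$. This gives an assignment of loss at most $\varphi(t)$, and (\ref{eq:weak}) proves statement 1.

Let $u$ be any assignment of loss $\varphi(t)$. As $H$ is bipartite, there is a random matching of $H$ with edge probabilities $\delta u$. Replace each of its edges by a corresponding edge of $G$. Each vertex of $A$ is covered with probability $\delta$, and $D$ is entered with probability $p=\delta u(D)$. If $D$ is entered, match its other vertices perfectly. If not, toss a biased coin: either leave $D$ uncovered, or omit a uniformly random vertex of $D$ and match the rest. All vertices of $D$ are then covered with the same probability, which can be given any value from $p$ to $(|D|-1+p)/|D|$ by the choice of the bias. We choose the value
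\[
\min\Big\{\delta,\ \frac{|D|-1+p}{|D|}\Big\}=\delta-\frac{\delta\,(b_t(D)-u(D))^+}{|D|},
\]
where we used $\delta b_t(D)=\delta|D|-(|D|-1)$. In each even component, use a perfect matching with probability $\delta$. This $\delta$-lottery covers $\delta(n-\varphi(t))$ vertices on average.

Statements 2 and 3 follow once we show that no $\delta$-lottery does better. Let $y^J\in\mathbb R^V$ equal $0$ on the components in $J$, $2$ on $N(J)$, and $1$ elsewhere. Every edge that is not inside a member of $J$ has $y^J$-weight at least $2$. Hence
\begin{equation}\label{eq:yJ}
y^J(M)\ge2|M|-2m(J)\ \text{ for all }M,\qquad y^J(V)=n-f(J)-2m(J).
\end{equation}
Taking expectations gives $g(\delta)\le\delta y^J(V)+2m(J)=\delta(n-F_t(J))$.\qed
\end{proof}

\subsection{Critical Thresholds}

The function $\varphi$ is nonnegative, convex and piecewise linear. Let $t_1>\dots>t_r>0$ be its breakpoints, where $r\ge0$, and put $t_0=\infty$ and $t_{r+1}=0$. A set that maximizes $F_t$ at one point of $(t_{j+1},t_j)$ does so on the closure of this interval. Let $J_j$ be such a set of largest cardinality, and put
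\[
\mu_j=m(J_j),\qquad Q_j=y^{J_j}(V)=n-f(J_j)-2\mu_j\qquad(0\le j\le r).
\]
For $1\le j\le r$ define
\[
m_j=\mu_j-\mu_{j-1},\qquad d_j=f(J_j)-f(J_{j-1}),\qquad q_j=2m_j+d_j=Q_{j-1}-Q_j .
\]
Since $\varphi$ is convex with a breakpoint at $t_j$, we have $m_j>0$ and $t_j=d_j/m_j$. So these three numbers are positive integers.

Put $\delta_0=0$, $\delta_{r+1}=1$, and $\delta_j=2/(2+t_j)=2m_j/q_j$ for $1\le j\le r$. By Lemma~\ref{lem:g},
\begin{equation}\label{eq:g}
g(\delta)=\delta Q_j+2\mu_j\qquad(\delta_j\le\delta\le\delta_{j+1}).
\end{equation}
Let $\tau_j=g(\delta_j)/2$. Then $\tau_0=0$, $\tau_{r+1}=\nu$ and
\begin{equation}\label{eq:gap}
\tau_{j+1}-\tau_j=Q_j(\delta_{j+1}-\delta_j)/2 .
\end{equation}
We call the rational numbers $\tau_1,\dots,\tau_r$ the \emph{critical thresholds}. For $0\le j\le r$, \emph{phase $j$} is the set of integers $T$ with $\tau_j<T<\tau_{j+1}$. A phase may be empty, and if phase $j$ is nonempty then $Q_j>0$.

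\begin{lemma}\label{lem:chain}
We have $J_0\subseteq J_1\subseteq\dots\subseteq J_r$. Moreover, $\mu_0=0$, $Q_0=2\nu_f\le n$, and $d_1+\dots+d_r=2(\nu_f-\nu)$.
\end{lemma}
\begin{proof}
Let $J=J_{j-1}$, $J'=J_j$ and $t\in(t_{j+1},t_j)$. By supermodularity and $t<t_j$,
\[
F_t(J\cup J')-F_t(J')\ge F_t(J)-F_t(J\cap J')\ge F_{t_j}(J)-F_{t_j}(J\cap J')\ge0 .
\]
So $J\cup J'$ maximizes $F_t$, and $J\subseteq J'$ by the choice of $J'$.

From $g(0)=0$ we get $\mu_0=0$. Every edge therefore has $y^{J_0}$-weight at least $2$, which gives $Q_0\ge2\nu_f$. The edge probabilities of a $\delta$-lottery, divided by $\delta$, form a fractional matching. Hence $\delta Q_0=g(\delta)\le2\delta\nu_f$ for small $\delta>0$. Finally, $2\nu=g(1)=n-f(J_r)=Q_0-\sum_jd_j$.\qed
\end{proof}

\subsection{Least-core}

Fix $j$. Define the \emph{slack} of a matching $M$ by $s_M(y)=y(M)-2|M|+2\mu_j$, and let
\[
Y_j=\{y\ge0:\ y(V)=Q_j,\ s_M(y)\ge0\text{ for every matching }M\}.
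\]
By (\ref{eq:yJ}), $y^{J_j}\in Y_j$. Call $M$ \emph{tight} if $s_M$ vanishes on all of $Y_j$.

\begin{lemma}\label{lem:tight}
Let $\delta_j\le\delta\le\delta_{j+1}$, and consider an optimal $\delta$-lottery that covers vertex $i$ with probability $z_i$. Every matching in its support is tight. If $z_i<\delta$, then $y_i=0$ for all $y\in Y_j$.
\end{lemma}
\begin{proof}
For $y\in Y_j$, equation (\ref{eq:g}) gives
$0\le\mathbb E\,s_M(y)=\sum_i y_i(z_i-\delta)\le0$.\qed
\end{proof}

\begin{theorem}\label{thm:lc}
Let $G$ be a graph.
\begin{enumerate}
\item If $T$ is in phase $j$, then $\mathcal{LC}(\Gamma^T)=Y_j/Q_j$, and the least-core value is $(2T-2\mu_j)/Q_j-1$.
\item Thresholds in different phases have disjoint least-cores.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Put $\delta=(2T-2\mu_j)/Q_j$, so that $\delta_j<\delta<\delta_{j+1}$ and $g(\delta)=2T$. Let $x$ be an imputation. By convexity of $h_k(x)$ in $k$, there is a number $\lambda$ with
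\begin{equation}\label{eq:support}
x(M)\ge h_T(x)+2\lambda(|M|-T)\qquad\text{for every matching }M .
\end{equation}
Averaging over an optimal $\delta'$-lottery gives
\begin{equation}\label{eq:avg}
\delta'\ge h_T(x)+\lambda Q_j(\delta'-\delta)\qquad(\delta_j\le\delta'\le\delta_{j+1}).
\end{equation}
In particular $h_T(x)\le\delta$. Every $x\in Y_j/Q_j$ has $h_T(x)\ge\delta$. So the least-core value is $\delta-1$, and the least-core contains $Y_j/Q_j$. Conversely, let $h_T(x)=\delta$. Taking $\delta'$ on both sides of $\delta$ in (\ref{eq:avg}) forces $\lambda Q_j=1$. Then (\ref{eq:support}), multiplied by $Q_j$, says that $Q_jx\in Y_j$.

2. Let $j\ge1$. We show that every $y\in Y_j$ vanishes on each $D\in J_j$ with $m(D)>0$. Choose $t\in(t_{j+1},t_j)$. Let $u$ be an assignment of loss $\varphi(t)$ at $t$, and let $u'$ be one of loss $\varphi(t_j)$ at $t_j$. In both cases (\ref{eq:weak}) holds with equality for $J=J_j$. Hence both assignments send all the weight of $N(J_j)$ into $J_j$, and
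\[
u'(D)\le b_{t_j}(D)\ \text{ for }D\in J_j,\qquad u(D)\ge b_t(D)\ \text{ for }D\notin J_j .
\]
Let $u''$ agree with $u'$ on the edges at $N(J_j)$, and with $u$ on the other edges. It is an assignment, with $u''(D)=u'(D)$ for $D\in J_j$ and $u''(D)=u(D)$ otherwise. Since $b_{t_j}\le b_t$, its loss at $t$ is $F_t(J_j)=\varphi(t)$. For $D\in J_j$ with $m(D)>0$ we have $u''(D)\le b_{t_j}(D)<b_t(D)$. Lemmas~\ref{lem:g} and~\ref{lem:tight} now show that $y$ vanishes on $D$.

Consequently there is a matching $M$ of size $\mu_j$ with $y(M)=0$ for all $y\in Y_j$. For $k<j$, every $y\in Y_k$ has $y(M)\ge2\mu_j-2\mu_k>0$. By statement 1, the least-cores of phases $k$ and $j$ are disjoint.\qed
\end{proof}

\section{Nucleolus of TCMG}\label{sec:nuc}

Two thresholds in one phase have no minimal winning coalition in common, so the equality of their least-cores does not by itself give the equality of their nucleoli. We show that on the least-core, their excesses are, after a shift, sums of one another. The idea of ignoring an excess that is a sum of others goes back to Huberman \cite{Huberman}.

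\begin{theorem}\label{thm:nuc}
If $T$ and $T'$ are in the same phase, then $\eta(\Gamma^T)=\eta(\Gamma^{T'})$.
\end{theorem}
\begin{proof}
Let $T$ be in phase $j$. Let $\Sigma$ be the set of functions on $Y_j$ that are finite sums of coordinates $y_i$ and of slacks $s_M$, where $M$ may have any size. These functions are nonnegative, and $\Sigma$ depends only on $j$. For a winning coalition $S$ of $\Gamma^T$ put
\[
p_S(y)=y(S)-2T+2\mu_j .
\]
We claim that $\Sigma$ is exactly the set of finite sums of the functions $p_S$.

If $M$ is a matching of size $T$ in $G[S]$, then $p_S=s_M+\sum_{i\in S\setminus V(M)}y_i\in\Sigma$. For the converse, apply Lemma~\ref{lem:tight} at $\delta_j$ and at $\delta_{j+1}$. It gives a tight matching of size at most $\tau_j<T$, and one of size at least $\tau_{j+1}>T$. The exchange in Lemma~\ref{lem:exchange} preserves the sum of the slacks, so it turns tight matchings into tight matchings. Hence there are tight matchings $M^-$ and $M^+$ of sizes $T-1$ and $T+1$.

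Given any matching $M$, form a list consisting of $M$ and either $|M|-T$ copies of $M^-$ or $T-|M|$ copies of $M^+$. Its average size is $T$. Lemma~\ref{lem:exchange} turns it into matchings $M_1,\dots,M_k$ of size $T$, and on $Y_j$ we have
\[
s_M=p_{V(M_1)}+\dots+p_{V(M_k)} .
\]
Given a vertex $i$, Lemma~\ref{lem:tight} with $\delta=\delta_j<1$ provides a tight matching $M$ that misses $i$. The resulting matchings $M_1,\dots,M_k$ are all tight, and at least one of them, say $M_1$, misses $i$. Then $y_i=p_{V(M_1)\cup\{i\}}$ on $Y_j$. This proves the claim.

Now let $x\ne x'$ belong to $\mathcal{LC}(\Gamma^T)$, and put $y=Q_jx$ and $y'=Q_jx'$. Since $T<\nu$, every coalition $V\setminus\{i\}$ wins, and one of them distinguishes $x$ from $x'$. So the minimum defining $\rho(x,x')$ is attained by a winning coalition. With $\varepsilon$ the least-core value, a winning coalition has $e(x,S)=\varepsilon+p_S(y)/Q_j$. If a sum of nonnegative functions differs at $y$ and $y'$, then so does one of its terms, and this term is no larger than the sum. By the claim,
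\[
\rho(x,x')=\varepsilon+\frac1{Q_j}\min\{p(y):p\in\Sigma,\ p(y)\ne p(y')\}.
\]
Thus $\rho(x,x')-\rho(x',x)$ is the same in $\Gamma^T$ and in $\Gamma^{T'}$. If $x=\eta(\Gamma^T)$ and $x'=\eta(\Gamma^{T'})$ were different, Lemma~\ref{lem:rho} would make this number both positive and negative.\qed
\end{proof}

\section{TCMG with a Small Threshold}\label{sec:small}

By Theorems~\ref{thm:lc} and~\ref{thm:nuc}, the game $\Gamma^T$ has the solutions of $\Gamma^1$ whenever $T<\tau_1$. We now find the best possible guarantee in terms of $\nu$ and the length of the shortest odd cycle. The case $\ell=1$ of the next theorem puts no restriction on the cycles, and its condition on $T$ reads $T\le2\nu/3$.

\begin{theorem}\label{thm:range}
Let $\nu>\ell\ge1$ be integers, and let $T^*=\ell(2\nu+1)/(2\ell+1)$.
\begin{enumerate}
\item If $G$ has matching number $\nu$ and no odd cycle shorter than $2\ell+1$, then $\mathcal{LC}(\Gamma^T)=\mathcal{LC}(\Gamma^1)$ and $\eta(\Gamma^T)=\eta(\Gamma^1)$ for all $1\le T<T^*$.
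\item If $G$ is the disjoint union of a cycle of length $2\ell+1$ and $\nu-\ell$ edges, then both equalities fail for all $T^*\le T\le\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $\ell<T^*<\nu$.

1. It suffices to show $\tau_1\ge T^*$. If $r=0$, then $\tau_1=\nu$. Otherwise $\nu_f\ge\nu+\frac12$ by Lemma~\ref{lem:chain}, and $J_1$ contains a component $D$ with $m(D)>0$. A factor-critical graph with more than one vertex is not bipartite, so $m(D)\ge\ell$. Also $b_{t_1}(D)\ge0$, since otherwise removing $D$ from $J_1$ would increase $F_{t_1}$. Hence $t_1\le1/\ell$ and $\delta_1\ge2\ell/(2\ell+1)$. It follows that $\tau_1=\delta_1\nu_f\ge T^*$.

2. Here $n=2\nu+1$. Let $x$ be the uniform imputation, and let $x'$ be uniform on the vertices outside the cycle. By symmetry, $\eta(\Gamma^1)$ is constant on the cycle and constant outside it. It gives every edge at least $h_1(x)=2/n$, so $\eta(\Gamma^1)=x$. For $T\ge T^*$,
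\[
h_T(x')=\frac{T-\ell}{\nu-\ell}\ \ge\ \frac{2T}{2\nu+1}=h_T(x),
\]
with equality only when $T=T^*$. If $x\notin\mathcal{LC}(\Gamma^T)$, we are done. Otherwise $T=T^*$ and $x'\in\mathcal{LC}(\Gamma^T)$. As $h_1(x')=0$, the two least-cores differ. A matching with $\ell-1$ edges on the cycle and $T-\ell+1$ edges outside it has minimum excess at $x$, and a different excess at $x'$. So $\rho(x,x')\le\rho(x',x)$, and $x\ne\eta(\Gamma^T)$ by Lemma~\ref{lem:rho}.\qed
\end{proof}

Bipartite graphs and graphs with a perfect matching satisfy $\nu_f=\nu$. This condition also characterizes the graphs whose ordinary matching game has a nonempty core (see \cite{Survey}). It is the exact scope of threshold independence, in the following sense.

\begin{corollary}
If $\nu_f=\nu$, then all thresholds $T<\nu$ give the same least-core and the same nucleolus. If $\nu_f>\nu$, then after sufficiently many isolated edges are added to $G$, two thresholds below the matching number give disjoint least-cores.
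\end{corollary}
\begin{proof}
By Lemma~\ref{lem:chain}, $r=0$ if and only if $\nu_f=\nu$. This gives the first statement. Adding $k$ isolated edges keeps $A$ admissible, leaves $\varphi$ unchanged, and increases each $Q_j$ by $2k$. By (\ref{eq:gap}), phases $0$ and $r$ are nonempty for large $k$, and Theorem~\ref{thm:lc} applies.\qed
\end{proof}

The threshold $T=\nu$ has to be excluded, even for the graphs treated in \cite{Fang}, where it gives a nonempty core. On the path with four vertices, $\eta(\Gamma^1)=(\frac16,\frac13,\frac13,\frac16)$, while $\eta(\Gamma^2)$ is uniform.

\section{TCMG on General Graphs}\label{sec:upper}

Every threshold lies in a phase, is critical, or equals $\nu$. If $r'$ of the $r$ critical thresholds are integers, then the number of different least-cores and the number of different nucleoli are therefore both at most
\begin{equation}\label{eq:count}
r+r'+2 .
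\end{equation}
We bound $r$ and $r'$ in turn. All error terms are uniform over graphs with $n$ vertices.

\subsection{The Number of Phases}

Each critical threshold needs vertices of its own. For $0<d\le m$ define
\[
\gamma(d,m)=2m+\frac{2m}{\lfloor m/d\rfloor}-d .
\]
This function is positively homogeneous of degree one, and $\gamma(d,m)\ge2m+d$.

\begin{lemma}\label{lem:cost}
We have $d_j\le m_j$ for $1\le j\le r$, and $\sum_{j=1}^r\gamma(d_j,m_j)\le n$.
\end{lemma}
\begin{proof}
Since $J_j$ maximizes $F_{t_j}$, each of its members has $b_{t_j}(D)\ge0$, that is, $m(D)\le\lfloor m_j/d_j\rfloor$. With $k_j=|J_j\setminus J_{j-1}|$, Lemma~\ref{lem:chain} gives $0<m_j\le k_j\lfloor m_j/d_j\rfloor$. In particular $d_j\le m_j$. The components in $J_j\setminus J_{j-1}$ have $2m_j+k_j$ vertices, and $N(J_j)\setminus N(J_{j-1})$ has $k_j-d_j$ vertices. Together these are at least $\gamma(d_j,m_j)$ vertices, and the sets for different $j$ are disjoint.\qed
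\end{proof}

Let $P(R)$ be the set of pairs of coprime integers $1\le d\le m$ with $\gamma(d,m)\le R$. Put
\[
\sigma=\sum_{k\ge1}\frac{k}{(2k+1)(2k^2+3k+2)},\qquad \beta=\frac{3\sigma}{\pi^2},\qquad c=\Big(\frac{9\beta}4\Big)^{1/3}.
\]
Numerically, $\sigma\approx0.1420$ and $c\approx0.4596$.

\begin{lemma}\label{lem:lattice}
As $R\to\infty$,
\[
|P(R)|=(\beta+o(1))R^2,\qquad \sum_{(d,m)\in P(R)}\gamma(d,m)=\Big(\frac{2\beta}3+o(1)\Big)R^3 .
\]
\end{lemma}
\begin{proof}
The region $K=\{(d,m)\in\mathbb R^2:0<d\le m,\ \gamma(d,m)\le1\}$ is bounded. Its boundary lies in countably many segments, so it is Jordan measurable. Substituting $m=zd$ gives
\[
\operatorname{area}(K)=\int_1^\infty\frac{\mathrm dz}{2\gamma(1,z)^2}
=\sum_{k\ge1}\int_k^{k+1}\frac{\mathrm dz}{2\,(2z(1+1/k)-1)^2}=\frac\sigma2 .
\]
So $RK$ contains $(\sigma/2+o(1))R^2$ integer points, and it contains at most $R^2$ of them for every $R>0$. By M\"obius inversion and dominated convergence, the proportion with coprime coordinates tends to $6/\pi^2$. This is the first estimate. The second follows because the sum equals $R|P(R)|-\int_0^R|P(z)|\,\mathrm dz$.\qed
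\end{proof}

\begin{proposition}\label{prop:r}
$r\le(c+o(1))n^{2/3}$.
\end{proposition}
\begin{proof}
The ratios $d_j/m_j$ are distinct. Dividing each pair by its greatest common divisor gives $r$ distinct coprime pairs and does not increase $\gamma$. By Lemmas~\ref{lem:cost} and~\ref{lem:lattice},
\[
rR-n\le\sum_{(d,m)\in P(R)}\big(R-\gamma(d,m)\big)=\Big(\frac\beta3+o(1)\Big)R^3 .
\]
With $R=(3n/(2\beta))^{1/3}$ we obtain $r\le(\beta+o(1))R^2=(c+o(1))n^{2/3}$.\qed
\end{proof}

\subsection{Integer Critical Thresholds}

The estimate $r'\le r$ would lose a factor of two in (\ref{eq:count}). We show instead that integer critical thresholds are rare. The reason is that four of them lying close together satisfy a quadratic equation with few integer solutions.

\begin{proposition}\label{prop:integer}
$r'=o(n^{2/3})$.
\end{proposition}
\begin{proof}
Put $L=n^{1/3}$ and $\theta_j=m_j/q_j=\delta_j/2$. From Section~\ref{sec:lc} we have
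\[
0<\theta_1<\dots<\theta_r<1,\qquad \sum_{j=1}^rq_j\le L^3,\qquad L^3\ge Q_0>\dots>Q_r\ge0,
\]
and $\tau_j=\mu_j+Q_j\theta_j$. By (\ref{eq:gap}), the segment from $(\theta_j,\tau_j)$ to $(\theta_{j+1},\tau_{j+1})$ has slope $Q_j$. The slopes strictly decrease, so no three of these points are collinear.

List the indices of the integer critical thresholds in increasing order. Cut the list into consecutive quadruples $j_1<j_2<j_3<j_4$, discarding at most three indices. Fix $C\ge1$, and call a quadruple \emph{short} if
\[
\sum_{j=j_1}^{j_4}q_j\le CL\qquad\text{and}\qquad\theta_{j_4}-\theta_{j_1}\le C/L^2 .
\]
At most $2L^2/C$ quadruples are not short. We will show that only $O_C(L^{3/2})$ are short. Then $r'\le8L^2/C+O_C(L^{3/2})$ for every $C$, which proves the proposition.

\emph{Step 1: bounded quantities.}
Consider a short quadruple, and write $\bar q_a,\bar m_a,\bar\theta_a,\bar\tau_a$ for the values at index $j_a$. For $a\ne b$, the integer
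\[
\Delta_{ab}=\bar q_a\bar m_b-\bar q_b\bar m_a=\bar q_a\bar q_b(\bar\theta_b-\bar\theta_a)
\]
is nonzero. Shortness gives $|\Delta_{ab}|\le C^3$, and $|\Delta_{ab}|\ge1$ gives $\bar q_a\ge L/C^2$. The integer $w=\bar\tau_2-\bar\tau_1$ satisfies $1\le w\le CL$, because the slopes between $j_1$ and $j_2$ lie in $(0,L^3]$.

For $b\in\{3,4\}$, let $E_b$ be the determinant with rows $(\bar q_a,\bar m_a,\bar q_a\bar\tau_a)$, for $a=1,2,b$. It is an integer, and it is nonzero because the three points $(\bar\theta_a,\bar\tau_a)$ are not collinear. Subtract from the third column $\mu_{j_1}$ times the first and $Q_{j_1}$ times the second. Its entries become
\[
\bar q_a(\mu_{j_a}-\mu_{j_1})-\bar m_a(Q_{j_1}-Q_{j_a})=\bar q_a\sum_{j_1<j\le j_a}q_j(\theta_j-\bar\theta_a),
\]
which are at most $C^3$ in absolute value. Expanding along this column gives $|E_b|\le3C^6$.

\emph{Step 2: the equation.}
Return to the original determinant and subtract $\bar\tau_1$ times the first column from the third. Expansion now gives
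\[
E_b=-\bar q_2\,w\,\Delta_{1b}+\bar q_b(\bar\tau_b-\bar\tau_1)\Delta_{12}.
\]
Multiply by $\bar m_b$ and reduce modulo $\bar q_b$. Since the $\bar\tau_a$ are integers and $\bar q_2\bar m_b\equiv\Delta_{2b}$, we obtain
\[
E_b\bar m_b+\Delta_{1b}\Delta_{2b}\,w=B_b\,\bar q_b
\]
for an integer $B_b$. By Step 1 and $\bar m_b\le\bar q_b$, we have $|B_b|\le3C^6+C^9$. Call the list of all $\Delta_{ab}$, $E_b$ and $B_b$ the \emph{type} of the quadruple. There are $O_C(1)$ types, so we may fix one. Then
\begin{equation}\label{eq:linear}
\bar m_b=\kappa_bw+\lambda_b\bar q_b\qquad(b=3,4)
\end{equation}
with fixed rationals $\kappa_b=-\Delta_{1b}\Delta_{2b}/E_b\ne0$ and $\lambda_b=B_b/E_b$. Put $\lambda=\lambda_4-\lambda_3$. Substituting (\ref{eq:linear}) into the definition of $\Delta_{34}$ yields
\begin{equation}\label{eq:quad}
\lambda\,\bar q_3\bar q_4+w(\kappa_4\bar q_3-\kappa_3\bar q_4)=\Delta_{34}\ne0 .
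\end{equation}

\emph{Step 3: counting.}
By (\ref{eq:linear}), the pair $(w,\bar q_3)$ determines $\bar\theta_3$, and hence the quadruple. We count these pairs.

If $\lambda=0$, then clearing denominators in (\ref{eq:quad}) shows that $w$ divides a fixed nonzero integer. As $\bar q_3\le CL$, there are $O_C(L)$ pairs.

If $\lambda\ne0$, then (\ref{eq:quad}) is equivalent to
\[
(\lambda\bar q_3-\kappa_3w)(\lambda\bar q_4+\kappa_4w)=\lambda\Delta_{34}-\kappa_3\kappa_4w^2 .
\]
The right side vanishes for at most one positive $w$, which accounts for at most $CL$ pairs. For any other $w$, multiply both factors by a fixed common denominator of $\lambda,\kappa_3,\kappa_4$. The first factor determines $\bar q_3$, and it divides a nonzero integer of size $O_C(L^2)$ that depends only on $w$. A nonzero integer $z$ has $O(|z|^{1/4})$ divisors \cite{HW}. So each of the at most $CL$ values of $w$ allows $O_C(L^{1/2})$ values of $\bar q_3$, and there are $O_C(L^{3/2})$ pairs in all.\qed
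\end{proof}

Combining (\ref{eq:count}) with Propositions~\ref{prop:r} and~\ref{prop:integer} gives the upper bound.

\begin{theorem}\label{thm:upper}
On a graph with $n$ vertices, the games $\Gamma^1,\dots,\Gamma^\nu$ have at most $(c+o(1))n^{2/3}$ different least-cores and at most $(c+o(1))n^{2/3}$ different nucleoli.
\end{theorem}

\section{TCMG on Cactus Graphs}\label{sec:lower}

A \emph{cactus} is a connected graph in which no edge lies on two cycles. We show that cacti attain the bound of Theorem~\ref{thm:upper}. A separate cycle of length $2m+1$ creates the breakpoint $t=1/m$, but only $O(\sqrt n)$ cycles of different lengths fit into $n$ vertices. To create the breakpoint $d/m$ with $d\ge2$, we link several odd cycles through vertices of $A$, using no more vertices than the proof of Lemma~\ref{lem:cost} demands.

\begin{lemma}\label{lem:block}
Let $2\le d\le m$ be coprime. There is a graph $G_{d,m}$ with at most $\gamma(d,m)+2$ vertices and with an admissible set $A$, such that
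\begin{enumerate}
\item its cycles are pairwise vertex-disjoint, and each connected component meets $A$;
\item $\varphi(t)=(d-tm)^+$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $t^*=d/m$, $s=\lfloor m/d\rfloor$ and $k=\lceil m/s\rceil$. Since $d$ does not divide $m$, we have $s<m/d$ and $k>d$. Take a set $\mathcal D$ of $k$ disjoint odd cycles with $1\le m(D)\le s$ and $m(\mathcal D)=m$. Take also a set $A$ of $k-d$ new vertices. The number of vertices is $2m+2k-d\le\gamma(d,m)+2$.

The numbers $b_{t^*}(D)$ lie in $(0,1)$, and their sum is $k-d=|A|$. Consider the transportation problem on all pairs in $A\times\mathcal D$, with supply $1$ at each vertex of $A$ and demand $b_{t^*}(D)$ at each $D$. Let $u$ be a basic feasible solution, so that its support is a forest. For every pair $(a,D)$ in the support, join $a$ to one vertex of the cycle $D$. This defines $G_{d,m}$.

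Its only cycles are the members of $\mathcal D$, and each has a neighbour in $A$ because its demand is positive. The solution $u$ is an assignment, so by Hall's theorem $A$ can be matched into distinct cycles. Odd cycles are factor-critical, and thus $A$ is admissible.

The loss of $u$ at $t^*$ is zero, so $F_{t^*}(J)\le0$ for all $J$ by (\ref{eq:weak}). Therefore
\[
F_t(J)=F_{t^*}(J)+(t^*-t)\,m(J)\le(d-tm)^+ .
\]
Equality is attained by $J=\emptyset$ when $t\ge t^*$, and by $J=\mathcal D$ when $t\le t^*$.\qed
\end{proof}

For example, $G_{2,3}$ consists of three triangles, each joined by an edge to one central vertex.

\begin{theorem}\label{thm:main}
For every large $n$ there is a cactus with at most $n$ vertices, and with pairwise vertex-disjoint cycles, on which $(c-o(1))n^{2/3}$ thresholds below $\nu$ give pairwise disjoint least-cores. Consequently, over all graphs with at most $n$ vertices, the largest number of different least-cores and the largest number of different nucleoli are both
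\[
(c+o(1))\,n^{2/3}.
\]
\end{theorem}
\begin{proof}
For a large integer $R$, take the disjoint union of the graphs $G_{d,m}$ over all $(d,m)\in P(R)$ with $d\ge2$. Let $A$ be the union of their admissible sets. Add a path with $2R^2$ vertices, and join one of its ends to one vertex of $A$ in each of the other connected components. The resulting graph $G_R$ is connected and has no new cycles. The path is an even component of $G_R\setminus A$ with a perfect matching, so $A$ is admissible.

At most $R$ pairs in $P(R)$ have $d=1$. By Lemma~\ref{lem:lattice}, we have used $(\beta+o(1))R^2$ pairs, and $G_R$ has at most $(2\beta/3+o(1))R^3$ vertices.

The graph $H$ of $G_R$ is the disjoint union of those of the graphs $G_{d,m}$. Hence
\[
\varphi(t)=\sum_{(d,m)\in P(R),\ d\ge2}(d-tm)^+ .
\]
The ratios $d/m$ are distinct, so $r=(\beta+o(1))R^2$, and the pairs $(d_j,m_j)$ are exactly the pairs used. In particular $q_j\le\gamma(d_j,m_j)\le R$. Since $y^{J_j}$ equals $1$ on the path, $Q_j\ge2R^2$. For $1\le j<r$, equation (\ref{eq:gap}) now gives
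\[
\tau_{j+1}-\tau_j=Q_j\Big(\frac{m_{j+1}}{q_{j+1}}-\frac{m_j}{q_j}\Big)\ge\frac{Q_j}{q_jq_{j+1}}\ge2 .
\]
So phases $1,\dots,r-1$ are all nonempty. By Theorem~\ref{thm:lc} their least-cores are pairwise disjoint, and therefore their nucleoli are distinct.

Given $n$, we can choose $R=(1-o(1))(3n/(2\beta))^{1/3}$ so that $G_R$ has at most $n$ vertices. Then $r-1=(c-o(1))n^{2/3}$. The matching upper bound is Theorem~\ref{thm:upper}.\qed
\end{proof}

\section{Conclusion}

The threshold independence found in \cite{Fang} holds on every graph for $T\le2\nu/3$, and for all $T<\nu$ when $\nu_f=\nu$. In general, a graph with at most $n$ vertices can have $(c+o(1))n^{2/3}$ different least-cores and nucleoli, and no more. The extremal number is reached on trees in which some vertices are replaced by odd cycles.

We have not determined the order of the error term. A related question is how many critical thresholds can be integers, for which Proposition~\ref{prop:integer} gives only the bound $o(n^{2/3})$.

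\end{document}
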